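# The Statistical Price of Robustness in Contextual MDPs Is the Channel Capacity of the Ambiguity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many more sampled contexts are needed when a policy for a Markov decision process (MDP) with a hidden context must also be robust to shifts in the transition kernel. If the adversary sees only the observations, robustness costs at most a polynomial factor in the horizon $T$. If it knows the context, the worst-case cost is exponential in $T$, and the exponent is the capacity of the ambiguity set viewed as a communication channel. For every mixture ambiguity set and every sample size, we express the minimax optimality gap through Rényi capacities, up to polynomial factors. We also find the exact limiting fraction of reward that is lost below Shannon capacity. For rewards affine in a context of fixed dimension $d\ge5$, robustness can slow the optimal rate from $N^{-1/2}$ to $N^{-2/d}$.

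## 1 Introduction

A treatment policy is trained on finitely many patients and then applied to new ones, whose dynamics may also differ from the training model. Xie, Wang, Ding, Wang and Li [1] address both difficulties through robust contextual MDPs. The patient is a hidden context drawn from a population, and in every period an adversary reweights $K$ generating kernels, following the mixture ambiguity sets of [2]. In a simulator of prostate cancer therapy, they find that robustness sacrifices very little nominal reward. They also bound the number of sampled patients needed for generalization, but only for the objective without an adversary.

For that objective, the number of training contexts has also been studied in [3, 4, 5]. The literature on the statistical price of robustness instead counts transitions sampled from a single MDP [2, 6]. Guarantees for games with private information depend on the number of information sets [7, 8] or on the coverage of offline data [9]. To our knowledge, none of these works asks the following question: *how many additional patients does a given ambiguity set cost?*

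The answer depends on what the adversary knows. In the formal model of [1], it acts on the observations alone, and we call it *blind*. The same work describes the context itself as the opponent. This suggests an *informed* adversary, which chooses the worst shifts for each patient separately, as a per-patient guarantee requires. An informed adversary can steer different patients to different histories even when their dynamics are identical. The learner then needs data for each region of histories, and the number of regions that can be reached separately is a question of channel coding. We turn this observation into three contributions.

First, we show that a blind adversary is nearly free. Let $M$ measure how many contexts the dynamics can distinguish. Then $M\operatorname{poly}(T,\log K)/\varepsilon^2$ contexts suffice for accuracy $\varepsilon$, whatever the size of the ambiguity set.

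Second, in our main result, we show that with $N$ contexts and rewards in $[0,1]$, the minimax gap against an informed adversary is
$$\inf_{1\le\alpha\le2}\big(Me^{(T-1)\mathsf C_\alpha}/N\big)^{1-1/\alpha}$$
up to a polynomial in $KT$. Here $\mathsf C_\alpha$ is the Rényi capacity of the ambiguity set. For the sets used in [1], the exponential separation already occurs in a fully observed model with at most $KT$ states.

Finally, we examine two regimes more closely. If $N\approx Me^{RT}$, the fraction of reward lost converges to $\max\{1-R/\mathsf C_1,0\}$. If rewards are affine in a context of dimension $d\ge5$, the optimal rate over long horizons is $N^{-2/d}$.

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. All proofs appear in Appendix A.

## 2 Problem Formulation

We define the two robust objectives in Section 2.1. Sections 2.2 and 2.3 introduce the two quantities that govern their sample complexity.

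### 2.1 Blind and Informed Adversaries

Let the state, action and observation spaces $\mathcal X,\mathcal A,\mathcal Y$ be finite, and let $T,K\ge2$. In a *model*, each context $c\in\mathcal C$ specifies an initial distribution $\mu_c$, an observation map $O_c$, a reward $r_c:\mathcal X\times\mathcal A\to[0,\bar r]$, and generating kernels $P_c^{(1)},\dots,P_c^{(K)}$, all measurable in $c$. The ambiguity set is a nonempty closed subset $\mathcal W$ of the simplex $\Delta_K$.

At period $t$, the controller sees the history $h_t=(y_0,a_0,\dots,y_t)$, where $y_t=O_c(x_t)$, and draws $a_t\sim\pi(\cdot\mid h_t)$. An adversary policy $\sigma$ selects weights $w_t=\sigma(h_t)\in\mathcal W$. Then $k_t\sim w_t$ and $x_{t+1}\sim P_c^{(k_t)}(\cdot\mid x_t,a_t)$. The class $\Pi$ contains all history-dependent policies. Our upper bounds also allow a prescribed nonempty set of admissible actions at each history, as in the forced-treatment rule of [1].

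Let $J(\pi,\sigma;c)=\mathbb E\sum_{t=0}^{T-1}r_c(x_t,a_t)$. For a population $\mathcal D$, the blind and informed objectives are
$$J^{\rm b}(\pi;\mathcal D)=\min_\sigma\mathbb E_{c\sim\mathcal D}J(\pi,\sigma;c),\qquad J^{\rm i}(\pi;\mathcal D)=\mathbb E_{c\sim\mathcal D}\min_\sigma J(\pi,\sigma;c).\tag{2.1}$$
Randomizing the adversary lowers neither minimum. The first objective is the one in Section 2.3.2 of [1]. The second arises, for instance, when the adversary observes an initial state that determines the context, as the initial state does in the calibrated population of [1].

A learner knows the model, receives $N$ independent contexts from the unknown $\mathcal D$, and returns $\hat\pi\in\Pi$. For $\bullet\in\{\mathrm b,\mathrm i\}$, its *gap* is $\max_\pi J^\bullet(\pi;\mathcal D)-J^\bullet(\hat\pi;\mathcal D)$. Sample average approximation (SAA) maximizes $J^\bullet$ under the empirical distribution.

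### 2.2 Diversity of the Contexts

Even without an adversary, exponentially many contexts may be needed if their dynamics are sufficiently varied [3]. We account for this effect separately.

For a record $\omega=(y_{0:t},a_{0:t-1},k_{0:t-1})$ with $t<T$, let $p_c(\omega)$ be the probability of observing $y_{0:t}$ in context $c$ when the listed actions and indices are imposed. A *causal law* is a function of the form
$$\nu(\omega)=\prod_{s\le t}\nu_s(y_s\mid y_{0:s-1},a_{0:s-1},k_{0:s-1}),$$
where the $\nu_s$ are probability kernels. Each $p_c$ is a causal law, and so is any mixture of causal laws.

**Definition 1.** A model has *diversity at most $M$* if some causal law $\nu$ satisfies $p_c\le M\nu$ for all $c$.

This is a sequential version of Shtarkov's sum [10]. If there are only $M$ distinct dynamics, with arbitrary rewards, their uniform mixture shows that the diversity is at most $M$. Similarly, suppose that $O_c$ is common and all log-probabilities are $L$-Lipschitz in $c\in[0,1]^d$ for the maximum norm. Mixing over a grid then gives diversity at most $e\lceil LT\rceil^d$.

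Given $T,\mathcal W,\bar r$ and positive integers $M,N$, we define the minimax gap
$$\mathcal G^\bullet=\sup_{\text{model}}\ \inf_{\text{learner}}\ \sup_{\mathcal D}\ \mathbb E[\text{gap}],$$
where the models have two actions and diversity at most $M$.

### 2.3 The Ambiguity Set as a Channel

Consider the channel with input $w\in\mathcal W$ and output $k\sim w$. For $\alpha>1$, let $\mathsf D_\alpha(w\|q)=\frac1{\alpha-1}\log\sum_kw(k)^\alpha q(k)^{1-\alpha}$, and let $\mathsf D_1$ be the Kullback–Leibler divergence. The Rényi capacity of the channel [11, 12] is
$$\mathsf C_\alpha=\min_{q\in\Delta_K}\ \sup_{w\in\mathcal W}\mathsf D_\alpha(w\|q)\ \le\ \log K.\tag{2.2}$$
It is nondecreasing in $\alpha$, and $\mathsf C:=\mathsf C_1$ is the Shannon capacity. We write
$$\Phi_t=\inf_{1\le\alpha\le2}\left(\frac{Me^{t\mathsf C_\alpha}}N\right)^{1-1/\alpha}.\tag{2.3}$$

The sets used in [1] are $\mathcal W_\rho=\{(1-\rho)\mathbf 1/K+\rho q:q\in\Delta_K\}$. Their vertices $w^u=(1-\rho)\mathbf 1/K+\rho e_u$ form a $K$-ary symmetric channel, for which the uniform $q$ attains (2.2). With $\bar\rho=\rho+(1-\rho)/K$, we have
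$$\mathsf C=\bar\rho\log(K\bar\rho)+(1-\bar\rho)\log(1-\rho),\qquad\mathsf C_2=\log\big(1+(K-1)\rho^2\big).\tag{2.4}$$

## 3 Main Results

Section 3.1 treats the blind adversary, which serves as the baseline. Section 3.2 gives matching bounds for the informed adversary. Sections 3.3 and 3.4 consider constant relative accuracy and fixed dimension.

### 3.1 A Blind Adversary Is Nearly Free

**Theorem 1.** *In every model of diversity at most $M$, SAA for $J^{\rm b}$ has expected gap at most*
$$4T\bar r\sqrt{\frac{MT\log(K|\mathcal A|)}N}.$$
*Moreover, $\mathcal G^{\rm b}\ge\frac{\bar r}{12}\min\{1,\sqrt{M/N}\}$.*

Both bounds hold for every $\mathcal W\subseteq\Delta_K$, including a singleton, for which there is no adversary. The blind and nominal problems therefore have the same minimax gap up to polynomial factors.

### 3.2 An Informed Adversary Costs the Capacity

Our learner makes one pass over the contexts. It is counterfactual regret minimization [7] against a best response [13], with one sampled context per iteration. The algorithm is thus known, and our contribution is its analysis through capacity. Write $\pi[h]$ for the product of the probabilities that $\pi$ assigns to the actions in $h$.

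**Algorithm 1.** Set $U_0\equiv0$. For $i=1,\dots,N$:

1. Let $\pi_i(\cdot\mid h)$ be proportional to the positive part of $U_{i-1}(h,\cdot)$ on the admissible actions, or uniform on them if this part vanishes.
2. Choose $\sigma_i\in\arg\min_\sigma J(\pi_i,\sigma;c_i)$.
3. Under $(c_i,\sigma_i)$, let $\eta_i(h)$ be the probability of the observations in $h$ when its actions are imposed. Let $Q_i(h,a)$ be the expected remaining reward from taking $a$ at $h$ and then following $\pi_i$, with $Q_i(h,\cdot)=0$ if $\eta_i(h)=0$. Put $V_i(h)=\sum_a\pi_i(a\mid h)Q_i(h,a)$.
4. Set $U_i(h,a)=U_{i-1}(h,a)+\eta_i(h)\big(Q_i(h,a)-V_i(h)\big)$.

Return $\hat\pi(a\mid h)\propto\sum_i\pi_i[h]\,\pi_i(a\mid h)$.

**Theorem 2.** *In every model of diversity at most $M$, and for every $\tau\in\{0,\dots,T\}$, the expected gap of Algorithm 1 for $J^{\rm i}$ is at most*
$$(T-\tau)\bar r+\bar r\sqrt{|\mathcal A|}\sum_{t<\tau}(T-t)\Phi_t.$$

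The algorithm uses neither $M$ nor the capacities. No learner improves on it by more than a polynomial factor in the worst case.

**Theorem 3.** *There is an absolute constant $b$ such that, for all $\mathcal W,T,M,N$,*
$$(KT)^{-b}\,\bar r\,\Phi_{T-1}\ \le\ \mathcal G^{\rm i}\ \le\ 2T^2\,\bar r\,\Phi_{T-1}.$$

Since $\Phi_{T-1}=1$ for $N\le Me^{(T-1)\mathsf C}$, the informed adversary raises the learning threshold from $M$ to about $Me^{T\mathsf C}$. The lower bound uses a large state space. For the sets of [1], a small one suffices.

**Proposition 1.** *Let $\mathcal W=\mathcal W_\rho$. There is a fully observed model with two actions and at most $KT$ states, whose contexts differ only in their rewards, with the following property. For every $N$ and every learner, some population gives an expected gap for $J^{\rm i}$ of at least $(KT)^{-b}\bar r\,\Phi_{T-1}$, where $M=1$ and $b$ is absolute.*

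We add three comments. First, for fixed $K$, polynomially many contexts suffice in this model for every inverse-polynomial accuracy exactly when $\rho=O(\sqrt{\log T/T})$. This follows from $\rho^2/2\le\mathsf C\le\mathsf C_2\le(K-1)\rho^2$, whose first step is Pinsker's inequality.

Second, for $K=32$, $T=65$ and the training radii $\rho=0.1,\,0.25,\,0.5$ of [1], the factor $e^{(T-1)\mathsf C}$ is about $3\times10^2$, $5\times10^{10}$ and $7\times10^{30}$. These are worst-case figures that omit polynomial factors. They are not estimates for the prostate cancer model.

Third, the closest earlier lower bound is that of [3], where each context writes its identity into the trajectory through its own kernel. Here the kernels can be common, and the adversary does the writing. The expression (2.3) has the form of the exact soft-covering exponent of Yagli and Cuff [14], and the last step in the proof of Proposition 1 is a finite-length analogue of their lower bound. Their result concerns random codebooks for a fixed input distribution, without feedback, control or an optimizing opponent.

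### 3.3 The Exact Loss below Capacity

The polynomial factors in Theorem 3 leave open what fraction of the reward is lost below the threshold. The next result determines it.

**Theorem 4.** *Fix $\mathcal W$ with $\mathsf C>0$. If $T\to\infty$ and $T^{-1}\log(N/M)\to R\in[0,\infty)$, then*
$$\frac{\mathcal G^{\rm i}}{T\bar r}\ \longrightarrow\ \max\left\{1-\frac R{\mathsf C},\,0\right\}.$$

For fixed $\varepsilon\in(0,1)$, a gap of $\varepsilon T\bar r$ therefore takes $Me^{(1-\varepsilon)\mathsf CT+o(T)}$ contexts. Put differently, $N$ patients support good decisions for about $\log(N/M)/\mathsf C$ periods. In the hard instance, the cumulative reward is a progression-free time, as in [1].

### 3.4 A Slower Rate in Fixed Dimension

The preceding instances have context sets that grow with $T$. A price remains when the dimension is fixed. Call a model *affine* if $\mathcal C=[0,1]^d$, the contexts differ only in their rewards, and each $r_c(x,a)$ is affine in $c$.

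**Theorem 5.** *For each $d\ge5$, there is a constant $b_d$ with the following properties.*

*(i) In every affine model, SAA has expected gap at most $T\bar r\sqrt{2\log(2d)/N}$ for $J^{\rm b}$, and at most $b_dT\bar rN^{-2/d}$ for $J^{\rm i}$.*

*(ii) If $\mathsf C>0$ and $T\ge b_{d,\mathcal W}\log(2N)$ for a suitable constant $b_{d,\mathcal W}$, there is an affine model in which every learner has expected gap at least $T\bar rN^{-2/d}/b_d$ for $J^{\rm i}$ under some population.*

For these models, the Wasserstein argument of [1] gives a rate of order $N^{-1/d}$. Theorem 5 improves this exponent and shows that the improvement is optimal.

## 4 Concluding Remarks

We have shown that (1) a blind adversary barely changes the number of contexts needed, (2) an informed adversary multiplies the worst-case number by the exponential of the information it can send through the ambiguity set, and (3) it can slow the rate of convergence even in fixed dimension.

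These results concern sample size. Algorithm 1 enumerates histories and is not computationally efficient. We do not know whether plain SAA attains the rate of Theorem 3, and we have not optimized the polynomial factors. Our bounds do not depend on the sizes of the state and observation spaces, but they require finite diversity. This excludes exact real-valued observations of deterministic dynamics that vary continuously with the context.

## Appendix A. Proofs for Section 3

### A.1 Codes and the Blind Adversary

For $\mathbf w\in\mathcal W^n$ and $\mathbf k\in[K]^n$, write $\mathbf w(\mathbf k)=\prod_tw_t(k_t)$. An *$(n,m)$-code* consists of codewords $\mathbf w_1,\dots,\mathbf w_m\in\mathcal W^n$ and a decoder $\phi:[K]^n\to[m]$. Its success probability is
$$p=\frac1m\sum_j\ \sum_{\mathbf k:\,\phi(\mathbf k)=j}\mathbf w_j(\mathbf k).$$

Several lower bounds use the following *tree dynamics*. Each context carries a group $g\in[M]$, and $\mathcal A=\{\pm1\}$. The state $x_t=(g,a_0,k_0,\dots,a_{t-1},k_{t-1})$ is fully observed. The $k$-th generating kernel appends $(a_t,k)$, and states of depth $T-1$ are absorbing. There are $M$ distinct dynamics, so the diversity is at most $M$.

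**Lemma 1.** *If a $(T-1,m)$-code has success probability $p$, then $\mathcal G^{\rm i}\ge\frac{\bar rp}{12}\min\{1,\sqrt{Mm/N}\}$. For $m=1$, the same bound holds for $\mathcal G^{\rm b}$.*

*Proof.* Use the tree dynamics with contexts $(g,j,\ell)\in[M]\times[m]\times\{\pm1\}$. Every reward is $\bar r$, except that the last is $0$ if $\phi(k_{0:T-2})=j$ and $a_{T-1}\ne\ell$. Let $\gamma=\frac13\min\{1,\sqrt{Mm/N}\}$. For $\theta\in\{\pm1\}^{M\times m}$, let $\mathcal D_\theta$ draw $(g,j)$ uniformly and set $\ell=\theta_{gj}$ with probability $(1+\gamma)/2$.

Let $p_j$ be the largest probability of $\{\phi=j\}$ that an adversary can achieve. Neither this event nor the available weights depend on the actions. By backward induction, $p_j$ is therefore the same for all $\pi$, and it is attained by a policy $\sigma_j$ that uses only past indices. Sending the codeword is one option, so $\frac1m\sum_jp_j\ge p$.

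Conditionally on $(g,j)$, the policy with $a_{T-1}=\theta_{g\phi}$ has worst-case loss $\bar rp_j(1-\gamma)/2$ relative to $T\bar r$. Against $\sigma_j$, any policy $\pi$ loses
$$\bar r\Big(\frac{1-\gamma}2p_j+\gamma\,\epsilon_{gj}(\pi,\theta_{gj})\Big),\qquad\epsilon_{gj}(\pi,\ell):=\mathbb P_g^{\pi,\sigma_j}(\phi=j,\ a_{T-1}\ne\ell).$$
Hence its gap is at least $\frac{\gamma\bar r}{Mm}\sum_{g,j}\epsilon_{gj}(\pi,\theta_{gj})$.

We now apply Assouad's method. Flipping one coordinate of $\theta$ changes the law of the sample by a Kullback–Leibler divergence of
$$\frac N{Mm}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}{Mm}\le\frac13,$$
and thus by at most $1/2$ in total variation. Since $\epsilon_{gj}(\pi,1)+\epsilon_{gj}(\pi,-1)=p_j$, averaging over a uniform $\theta$ gives $\mathbb E\,\epsilon_{gj}(\hat\pi,\theta_{gj})\ge p_j/4$. The average gap is at least $\gamma\bar rp/4$.

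For $m=1$, the single policy $\sigma_1$ serves all contexts, and the loss of the comparison policy does not depend on the adversary. The argument then applies to $J^{\rm b}$ as well. ∎

*Proof of Theorem 1.* The lower bound is Lemma 1 with $m=p=1$.

For the upper bound, let $\omega$ range over records of period $T-1$, extended by the last action. Let $f_c(\omega)$ be $p_c(\omega)$ times the conditional expected total reward given $\omega$, so that $0\le f_c\le T\bar rp_c$. Then
$$J(\pi,\sigma;c)=\sum_\omega\pi[\omega]\,\sigma[\omega]\,f_c(\omega),$$
where $\pi[\omega],\sigma[\omega]\in[0,1]$ are the products of the probabilities of the listed actions and indices.

Define the causal law $\bar\nu=(\nu+\mathbb E_cp_c)/2$ and $Z_c=f_c/(T\bar r\bar\nu)$, with $0/0=0$. For every $\omega$,
$$0\le Z_c\le2M,\qquad\mathbb E_cZ_c^2\le\frac{M\nu\,\mathbb E_cp_c}{\bar\nu^2}\le M.$$
Put $\hat Z=\frac1N\sum_iZ_{c_i}-\mathbb E_cZ_c$. From $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{s\hat Z(\omega)}\le e^{s^2M/N}$ for $|s|\le N/(2M)$.

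Let $S$ be the supremum over $(\pi,\sigma)$ of the absolute difference between the empirical and population means of $J(\pi,\sigma;c)/(T\bar r)$. With $\Gamma=T\log(K|\mathcal A|)$ and $0<s\le N/(2M)$,
$$e^{s\mathbb ES}\overset{(a)}\le\mathbb E\sum_\omega\bar\nu(\omega)\big(e^{s\hat Z(\omega)}+e^{-s\hat Z(\omega)}\big)\overset{(b)}\le e^{\Gamma+s^2M/N}.$$
Step (a) is Jensen's inequality, since $\pi[\omega]\sigma[\omega]\bar\nu(\omega)$ is a probability distribution bounded by $\bar\nu$. Step (b) uses $\sum_\omega\bar\nu(\omega)=|\mathcal A|^TK^{T-1}$.

Taking $s=\sqrt{\Gamma N/M}$ gives $\mathbb ES\le2\sqrt{M\Gamma/N}$. If this $s$ exceeds $N/(2M)$, the same bound follows from $S\le1$. Finally, the gap of SAA is at most $2T\bar rS$. ∎

### A.2 The Upper Bound against an Informed Adversary

The next lemma limits how far $N$ adversaries can spread their trajectories apart.

**Lemma 2.** *For any contexts $c_i$, adversary policies $\sigma_i$, policy $\pi$ and period $t<T$,*
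$$\sum_{h_t}\pi[h_t]\Big(\sum_{i=1}^N\eta_i(h_t)^2\Big)^{1/2}\le N\Phi_t.$$

*Proof.* The function $\xi_i(h)=\pi[h]\eta_i(h)$ is the law of $h_t$ under $(\pi,\sigma_i,c_i)$. The left side is thus at most $N$, which is the bound for $\alpha=1$.

Fix $\alpha\in(1,2]$ and let $q$ attain (2.2). Let $\mathbb P_i$ be the law of the trajectory in context $c_i$ under $\pi$ when the indices are drawn independently from $q$. Let $\bar\xi$ be the corresponding law of $h_t$ when the observations are generated by $\nu$ instead. By Definition 1, $\mathbb P_i(h_t=h)\le M\bar\xi(h)$.

Set $\Lambda_i=\prod_{s<t}w_s(k_s)/q(k_s)$ with $w_s=\sigma_i(h_s)$. Then $\xi_i(h)=\mathbb E_i[\Lambda_i\mathbb I\{h_t=h\}]$, and successive conditioning gives $\mathbb E_i\Lambda_i^\alpha\le e^{(\alpha-1)t\mathsf C_\alpha}$. Therefore
$$\begin{aligned}\sum_h\Big(\sum_i\xi_i(h)^2\Big)^{1/2}&\overset{(a)}\le\sum_h\Big(\sum_i\xi_i(h)^\alpha\Big)^{1/\alpha}\\&\overset{(b)}\le\sum_h\big(M\bar\xi(h)\big)^{1-1/\alpha}\Big(\sum_i\mathbb E_i[\Lambda_i^\alpha\mathbb I\{h_t=h\}]\Big)^{1/\alpha}\\&\overset{(c)}\le N^{1/\alpha}\big(Me^{t\mathsf C_\alpha}\big)^{1-1/\alpha}.\end{aligned}$$
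Here (a) uses $\alpha\le2$, (b) is Hölder's inequality under $\mathbb P_i$, and (c) is Hölder's inequality over $h$. Take the infimum over $\alpha$. ∎

*Proof of Theorem 2.* Fix a history $h$ of period $t$, and let $u_i=U_i(h,\cdot)-U_{i-1}(h,\cdot)$, restricted to the admissible actions. Write $+$ for the positive part. Step 1 of the algorithm ensures $\langle U_{i-1}^+(h,\cdot),u_i\rangle=0$. As usual for regret matching,
$$\|U_i^+(h,\cdot)\|_2^2\le\|U_{i-1}^+(h,\cdot)+u_i\|_2^2=\|U_{i-1}^+(h,\cdot)\|_2^2+\|u_i\|_2^2.$$
Since $|Q_i-V_i|\le(T-t)\bar r$, it follows that
$$U_N(h,a)\le(T-t)\bar r\Big(|\mathcal A|\sum_i\eta_i(h)^2\Big)^{1/2}.\tag{A.1}$$

Let $\pi$ maximize $J^{\rm i}(\cdot;\mathcal D)$. For fixed $(c_i,\sigma_i)$, the histories form an MDP. Telescoping $V_i$ along a trajectory of $\pi$, with $V_i(h_T)=0$, gives
$$J(\pi,\sigma_i;c_i)-J(\pi_i,\sigma_i;c_i)=\sum_{t<\tau}\mathbb E^\pi\big[Q_i(h_t,a_t)-V_i(h_t)\big]+\mathbb E^\pi\Big[\sum_{t\ge\tau}r_{c_i}(x_t,a_t)-V_i(h_\tau)\Big].$$
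The last term is at most $(T-\tau)\bar r$. Write $f(\pi;c)=\min_\sigma J(\pi,\sigma;c)$. Summing over $i$ and retaining the weights $\pi[h]$, as in [8], we obtain
$$\begin{aligned}\sum_i\big(f(\pi;c_i)-f(\pi_i;c_i)\big)&\overset{(a)}\le N(T-\tau)\bar r+\sum_{t<\tau}\sum_{h_t,a}\pi[h_t]\,\pi(a\mid h_t)\,U_N(h_t,a)\\&\overset{(b)}\le N\Big((T-\tau)\bar r+\bar r\sqrt{|\mathcal A|}\sum_{t<\tau}(T-t)\Phi_t\Big).\end{aligned}$$
Step (a) holds because $\sigma_i$ is a best response to $\pi_i$. Step (b) combines (A.1) with Lemma 2.

As $\pi_i$ is independent of $c_i$, we have $\mathbb Ef(\pi_i;c_i)=\mathbb EJ^{\rm i}(\pi_i;\mathcal D)$. The output is equivalent to following a uniformly chosen $\pi_i$, so $J(\hat\pi,\sigma;c)=\frac1N\sum_iJ(\pi_i,\sigma;c)$ for all $\sigma$ and $c$. Hence $J^{\rm i}(\hat\pi;\mathcal D)\ge\frac1N\sum_iJ^{\rm i}(\pi_i;\mathcal D)$. Dividing the display by $N$ and taking expectations proves the theorem. ∎

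### A.3 The Matching Lower Bound

We need codes at rates above capacity. Their asymptotic exponent is classical [16]. We give a direct tilting argument that loses only a polynomial factor, uniformly in $\mathcal W$.

Throughout this subsection, $n=T-1$ and $v=N/M$. For a probability measure $\lambda$ on $\mathcal W$ and $s\in[0,\frac12]$, put
$$\alpha=\frac1{1-s},\qquad z_s(k)=\int w(k)^\alpha\,\lambda(dw),\qquad F(s,\lambda)=\log\sum_kz_s(k)^{1-s}.$$
Jensen's inequality gives $F\ge0$.

**Lemma 3.** *Some $\lambda$ satisfies $\min_se^{nF(s,\lambda)}v^{-s}\ge\Phi_n$. For $\mathcal W_\rho$, the uniform distribution on the vertices does so.*

*Proof.* The function $F$ is continuous and concave in $\lambda$ on the weakly compact set of probability measures on $\mathcal W$. It is continuous and convex in $s$, because $L^\alpha$ norms are log-convex in $1/\alpha=1-s$ and sums preserve log-convexity. By Sion's minimax theorem, it suffices to show that $\max_\lambda F(s,\lambda)\ge s\mathsf C_\alpha$ for each $s>0$.

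Let $\lambda$ be a maximizer, and perturb it toward a point mass at $w\in\mathcal W$. If $z_s(k)=0<w(k)$ for some $k$, the directional derivative is $+\infty$, which is impossible. Optimality then gives $\sum_kw(k)^\alpha z_s(k)^{-s}\le e^F$. For $q=e^{-F}z_s^{1-s}$, this reads $\sum_kw(k)^\alpha q(k)^{1-\alpha}\le e^{\alpha F}$. Thus $\mathsf D_\alpha(w\|q)\le F/s$ for every $w\in\mathcal W$, as required.

For $\mathcal W_\rho$ and the uniform distribution on its vertices, direct calculation gives $F=s\mathsf D_\alpha(w^1\|\mathbf 1/K)=s\mathsf C_\alpha$. ∎

Fix this $\lambda$. For $E\subseteq\mathcal W^n\times[K]^n$, define
$$\mathsf p(E)=\int\sum_{\mathbf k}\mathbf w(\mathbf k)\,\mathbb I\{(\mathbf w,\mathbf k)\in E\}\,\lambda^n(d\mathbf w).$$
Call $E$ *$\beta$-thin* if $\lambda^n\{\mathbf w:(\mathbf w,\mathbf k)\in E\}\le\beta$ for every $\mathbf k$.

**Lemma 4.** *For an absolute constant $b_1$, there are $\beta>0$ and a $\beta$-thin set $E$ with*
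$$\mathsf p(E)\min\{1,(v\beta)^{-1/2}\}\ge(KT)^{-b_1}\Phi_n.$$

*Proof.* Discard the indices with $z_s(k)=0$, which do not depend on $s$. Let $s$ minimize $nF(s,\lambda)-s\log v$ on $[0,\frac12]$. Write $F$ and $F'$ for the value and the derivative of $F(\cdot,\lambda)$ there. Define $\imath(w,k)=\log\big(w(k)^\alpha/z_s(k)\big)$ and the probability measure
$$\tilde{\mathbb P}(dw,k)=e^{-F}z_s(k)^{1-s}e^{\imath(w,k)}\lambda(dw)=e^{s\imath(w,k)-F}w(k)\lambda(dw),\tag{A.2}$$
which is supported on $\{w(k)>0\}$. Differentiation gives $\tilde{\mathbb E}\imath=F'$.

For $y\ge0$, the first form in (A.2) gives $\tilde{\mathbb P}(\imath<-y)\le e^{-y}$. Also, $\imath>y$ forces $z_s(k)<e^{-y}$, and each such $k$ has probability at most $e^{-y/2}$. Hence $\tilde{\mathbb P}(|\imath|>y)\le2Ke^{-y/2}$. Let $X=\imath-F'$ have variance $\varsigma^2$. By this tail bound, $L=b_0\log(KT)$ with a large absolute constant $b_0$ satisfies
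$$L\ge1,\qquad\varsigma\le L,\qquad\tilde{\mathbb E}\big[|X|^3\mathbb I\{|X|>L\}\big]\le1/n.$$

Set $E=\{|\sum_tX(w_t,k_t)|\le12L\}$. We claim that $\tilde{\mathbb P}^n(E)\ge1/(2\sqrt n)$. If $n\varsigma^2\le72L^2$, this follows from Chebyshev's inequality. Otherwise $\tilde{\mathbb E}|X|^3\le2L\varsigma^2$ and $y:=12L/(\varsigma\sqrt n)<\sqrt2$. By the Berry–Esseen theorem, the distribution function of the standardized sum differs from the normal one by at most $\tilde{\mathbb E}|X|^3/(\varsigma^3\sqrt n)\le y/6$. The normal probability of $[-y,y]$ is at least $y/2$. Thus $\tilde{\mathbb P}^n(E)\ge y/6\ge2/\sqrt n$, which proves the claim.

Since $\int e^{\imath(w,k)}\lambda(dw)=1$ for each $k$, Markov's inequality shows that $E$ is $\beta$-thin with $\beta=e^{12L-nF'}$. The second form in (A.2) gives $\mathsf p(E)\ge e^{nF-snF'-6L}/(2\sqrt n)$. With $\delta=nF'-\log v$, we conclude that
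$$\mathsf p(E)\min\{1,(v\beta)^{-1/2}\}\ge\frac{e^{-12L}}{2\sqrt n}\;e^{nF}v^{-s}\;\Big(e^{-s\delta}\min\{1,e^{\delta/2}\}\Big).$$
By the optimality of $s$, we have $s=0$ if $\delta>0$, and $s=\frac12$ if $\delta<0$. The factor in parentheses therefore equals $1$ in every case. Lemma 3 now gives the result. ∎

*Proof of Theorem 3.* The upper bound is Theorem 2 with $\tau=T$, as $\Phi_t$ is nondecreasing in $t$.

For the lower bound, take $E$ and $\beta$ from Lemma 4, and draw $m=\lceil1/(2\beta)\rceil$ independent codewords from $\lambda^n$. Decode $\mathbf k$ as $j$ if $j$ is the unique index with $(\mathbf w_j,\mathbf k)\in E$, and arbitrarily otherwise. By a union bound, the expected success probability is at least $\mathsf p(E)(1-(m-1)\beta)\ge\mathsf p(E)/2$. Some code achieves this. Since $m/v\ge1/(2v\beta)$, Lemmas 1 and 4 give the claim. ∎

*Proof of Proposition 1.* The states are an initial state with zero reward and the pairs $(t,k)\in[n]\times[K]$. At period $t<n$, the $k$-th generating kernel leads to $(t+1,k)$. The states $(n,k)$ are absorbing. A context is $(\mathbf u,\ell)\in[K]^n\times\{\pm1\}$, where $\mathbf u=(u_0,\dots,u_{n-1})$, and
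$$r_c\big((t,k),a\big)=\frac{\bar r}2\Big(\mathbb I\{k\ne u_{t-1}\}+\mathbb I\{t=n,\ a=\ell\}\Big).$$

We first show that $\mathbf w^{\mathbf u}=(w^{u_0},\dots,w^{u_{n-1}})$ is a best response to every policy. Suppose that it is optimal after period $t$. Given $h_t$, $a_t$ and $k_t=k$, the expected later reward is $\bar r/2$ times the sum of $\mathbb I\{k\ne u_t\}$, a constant, and a probability. This is smallest at $k=u_t$, so $w^{u_t}$ is optimal at period $t$. Backward induction proves the assertion. It follows that
$$J^{\rm i}(\pi;\mathcal D)=\text{const}+\frac{\bar r}4\sum_{\mathbf k}\psi_\pi(\mathbf k)\,\mathbb E_{\mathcal D}\big[\ell\,\mathbf w^{\mathbf u}(\mathbf k)\big],$$
where $\psi_\pi(\mathbf k)=\mathbb E^\pi[a_n\mid\mathbf k]$ can be any function with values in $[-1,1]$.

Draw $3N$ independent uniform contexts $(\mathbf u_i,\ell_i)$, and let $\mathcal D$ be their empirical distribution. Put $S_j(\mathbf k)=\sum_{i\le j}\ell_i\mathbf w^{\mathbf u_i}(\mathbf k)$. Condition on the positions in this list that are sampled for training. By symmetry, we may assume that they lie in $[N]$. The remaining signs are independent of $\hat\pi$, so
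$$\mathbb E[\text{gap}]\ge\frac{\bar r}{12N}\sum_{\mathbf k}\big(\mathbb E|S_{3N}(\mathbf k)|-\mathbb E|S_N(\mathbf k)|\big)\overset{(a)}\ge\frac{\bar r}{24N}\sum_{\mathbf k}\mathbb E|S_N(\mathbf k)|.$$
For (a), write $S_{3N}$ as a sum of three independent symmetric copies of $S_N$ and apply Jensen's inequality to their magnitudes. A sum of three random signs has mean absolute value $3/2$.

Fix $\mathbf k$, and set $W_i=\mathbf w^{\mathbf u_i}(\mathbf k)$ and $I_i=\mathbb I\{(\mathbf w^{\mathbf u_i},\mathbf k)\in E\}$, with $E$ from Lemma 4. Then
$$\sqrt2\,\mathbb E|S_N(\mathbf k)|\overset{(b)}\ge\mathbb E\Big(\sum_{i\le N}W_i^2\Big)^{1/2}\overset{(c)}\ge N\,\mathbb E\frac{W_1I_1}{\sqrt{1+I_2+\dots+I_N}}\overset{(d)}\ge\frac{N\,\mathbb E[W_1I_1]}{\sqrt{1+N\beta}}.$$
Here (b) is Khintchine's inequality, (c) uses Cauchy–Schwarz and symmetry, and (d) uses independence and Jensen's inequality. Summing over $\mathbf k$ bounds the expected gap below by $\frac{\bar r}{48}\mathsf p(E)\min\{1,(N\beta)^{-1/2}\}$. Some realization of $\mathcal D$ attains this bound, and Lemma 4 with $v=N$ finishes the proof. ∎

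### A.4 Constant Accuracy and Fixed Dimension

We use the channel coding theorem in the following form.

> For every $0<R'<\mathsf C$, there is $\kappa>0$ such that, for all $n$ and $m\le e^{nR'}$, some $(n,m)$-code has success probability at least $1-e^{-\kappa n}$.

This is the bound of [15], applied to a finite subset of $\mathcal W$ whose capacity exceeds $R'$. Such a subset exists because $\mathsf C$ is the supremum of the mutual information over input distributions [12], and finitely supported inputs suffice by Carathéodory's theorem.

*Proof of Theorem 4.* We first check that $\mathsf C_\alpha\to\mathsf C$ as $\alpha\downarrow1$. Let $q$ attain $\mathsf C$, and put $q'=(1-\delta)q+\delta\mathbf 1/K$. The continuous functions $\mathsf D_\alpha(\cdot\|q')$ decrease on $\mathcal W$ to $\mathsf D_1(\cdot\|q')\le\mathsf C-\log(1-\delta)$. By Dini's theorem the convergence is uniform, and we let $\delta\downarrow0$.

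The upper bound is trivial for $R=0$. Otherwise, fix $0<\vartheta<\min\{1,R/\mathsf C\}$ and $\alpha\in(1,2]$ with $\vartheta\mathsf C_\alpha<R$. Then $\Phi_t$ is exponentially small in $T$, uniformly over $t\le\vartheta T$. Theorem 2 with $\tau=\lfloor\vartheta T\rfloor$ gives $\limsup\mathcal G^{\rm i}/(T\bar r)\le1-\vartheta$. Let $\vartheta$ increase to $\min\{1,R/\mathsf C\}$.

For the lower bound, assume $R<\mathsf C$, and fix $\vartheta\in(R/\mathsf C,1)$ and $R'\in(R/\vartheta,\mathsf C)$. Take $n=\lceil\vartheta T\rceil$, $m=\lfloor e^{nR'}\rfloor$ and $l=\lceil\sqrt T\rceil$. Then $N/(Mm)\to0$, and there are $(n,m)$-codes with $p\to1$.

Use the tree dynamics with contexts $(g,j,\mathbf a)\in[M]\times[m]\times\{\pm1\}^l$. The reward is $\bar r$, except that it is zero from period $n+l$ onward if
$$\phi(k_{0:n-1})=j\qquad\text{and}\qquad(a_n,\dots,a_{n+l-1})\ne\mathbf a.$$
Draw independent uniform strings $\mathbf a_{gj}$, and let $\mathcal D$ be uniform on the contexts $(g,j,\mathbf a_{gj})$. The policy that decodes and then plays $\mathbf a_{g\phi}$ earns $T\bar r$ against every adversary.

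A pair $(g,j)$ is absent from the sample with probability at least $1-N/(Mm)$, and in that case $\mathbf a_{gj}$ is independent of $\hat\pi$. Letting its adversary send codeword $j$, we find
$$\mathbb E[\text{gap}]\ge(T-n-l)\,\bar r\,p\,(1-2^{-l})\Big(1-\frac N{Mm}\Big)=\big(1-\vartheta-o(1)\big)T\bar r.$$
Let $\vartheta$ decrease to $R/\mathsf C$. ∎

*Proof of Theorem 5.* (i) Each function $c\mapsto J(\pi,\sigma;c)/(T\bar r)$ is affine from $[0,1]^d$ to $[0,1]$, so its gradient has $\ell_1$ norm at most $1$. The expected blind gap of SAA is therefore at most
$$2T\bar r\,\mathbb E\Big\|\frac1N\sum_ic_i-\mathbb Ec\Big\|_\infty\le T\bar r\sqrt{\frac{2\log(2d)}N},$$
by Hoeffding's maximal inequality.

The functions $\min_\sigma J(\pi,\sigma;\cdot)/(T\bar r)$ are concave, $1$-Lipschitz and $[0,1]$-valued. By [17], the logarithm of the $\epsilon$-covering number of this class in the supremum norm is $O_d(\epsilon^{-d/2})$. Dudley's entropy bound shows that its expected uniform deviation is
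$$O_d\Big(\delta+N^{-1/2}\int_\delta^1\epsilon^{-d/4}\,d\epsilon\Big)\qquad\text{for every }\delta\in(0,1].$$
For $d\ge5$, the choice $\delta=N^{-2/d}$ makes this $O_d(N^{-2/d})$. The gap of SAA is at most $2T\bar r$ times the deviation.

(ii) Let $L=\lceil(2N)^{1/d}\rceil$. Divide the cube into $m=L^d\ge2N$ equal cubic cells with centers $z_j$, and put $c_{j,\ell}=z_j+\ell e_1/(4L)$ for $\ell=\pm1$. Any two of these points are at distance at least $1/(2L)$, with equality within a cell.

Let $n=\lfloor T/2\rfloor$. If $b_{d,\mathcal W}$ is large enough, the coding theorem provides an $(n,m)$-code with $1-p\le1/(32dL^2)$. Use the tree dynamics with $M=1$. The reward is zero before period $n$, and from period $n$ onward it is
$$r_c=\frac{\bar r}{2d}\big(\|c-c'\|_2^2+d-\|c\|_2^2\big),\qquad c'=c_{\phi(k_{0:n-1}),\,-a_n}.$$
This is affine in $c$ and lies in $[0,\bar r]$. The players affect only the term $\|c-c'\|_2^2$.

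Draw $\theta\in\{\pm1\}^m$ uniformly, and let $\mathcal D$ be uniform on the points $c_{j,\theta_j}$. The policy $a_n=\theta_\phi$ keeps $c'$ outside the support of $\mathcal D$. It thus guarantees $\|c-c'\|_2^2\ge1/(4L^2)$ against every adversary.

Against the learner, let the adversary of cell $j$ send codeword $j$. That cell is unsampled with probability at least $1/2$, and then $a_n$ is independent of $\theta_j$. Hence $\mathbb P(a_n=\theta_j)\le3/4$. Averaging over the cells gives
$$\mathbb E\|c-c'\|_2^2\le\frac34\cdot\frac1{4L^2}+d(1-p)\le\frac1{4L^2}-\frac1{32L^2}.$$
There are at least $T/2$ rewarded periods, so the expected gap is at least $T\bar r/(128dL^2)$ for some $\theta$. The bound $L\le2(2N)^{1/d}$ gives the claim. ∎
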